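# Standard imsets classify Bayesian networks up to smooth changes of variables

Claude

*Autonomous unpublished manuscript*

Theorem 1 of [Studený 2002] says that two acyclic directed graphs (DAGs) $K$ and $L$ define the same statistical model iff their *standard imsets* $u_K$ and $u_L$ coincide. It assumes that both graphs describe the same variables.

Here this assumption is removed. Let the variables be real, and let those of $L$ arise from those of $K$ by a $C^1$ diffeomorphism, which may mix all coordinates. The two models then coincide iff the imsets agree after a renaming of nodes and the diffeomorphism respects every set in their support (Theorem 1). The identity map gives the original criterion.

The same rigidity holds for *inclusion*, even for non-invertible maps. Suppose that some functions of the variables are Markov with respect to $L$ under every Gaussian distribution in the model of $K$. If these functions are $C^1$ near one point and have independent gradients there, then they can be replaced by some of the original variables (Theorem 2). So no diffeomorphism turns a Bayesian network model into part of one with fewer arrows.

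For finite sample spaces, equivalence is characterized up to arbitrary bijections (Theorem 3). Inclusion is not treated in that case.

## Bayesian networks

Throughout, $K$ is a DAG over $N$, $L$ is a DAG over $N'$, and $n=|N|$. The following notation applies to any DAG $G$ over $N$.

- $pa(i)$ is the set of parents of $i$, and $fa(i)=\{i\}\cup pa(i)$.
- $a(G)$ is the number of arrows.
- $\mathcal I(G)$ is the class of $d$-separation statements. A distribution is *Markov* with respect to $G$ if it satisfies the corresponding conditional independence (CI) statements.
- $\mathcal M(G)$ is the class of Markov distributions on $\mathbb R^N$ with a Lebesgue density.
- $\mathcal G(G)$ is the set of covariance matrices of the Gaussian members of $\mathcal M(G)$.
- $u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}(\delta_{pa(i)}-\delta_{fa(i)})$ is the *standard imset*, where $\delta_A$ is the indicator of $A$ on the power set of $N$. Its *support* consists of the sets $A$ with $u_G(A)\ne0$.
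- For a bijection $\sigma:N'\to N$, the graph $\sigma L$ is $L$ with every node $j$ renamed $\sigma(j)$.

An imset is *combinatorial* if it is a sum of elementary imsets $\delta_{\{a,b\}\cup C}+\delta_C-\delta_{\{a\}\cup C}-\delta_{\{b\}\cup C}$. Three published facts are used.

- **(F1)** A distribution is Markov iff, in a fixed order compatible with the arrows, each variable is independent of its other predecessors given its parents. If there is a density, this is equivalent to recursive factorization [Lauritzen et al. 1990].
- **(F2)** Every CI statement outside $\mathcal I(G)$ fails for some Gaussian member of $\mathcal M(G)$ [Spirtes et al. 2000].
- **(F3)** $\mathcal I(G)\subseteq\mathcal I(H)$ iff $u_H-u_G$ is combinatorial [Studený 2002, Observation 3]. This rests on [Chickering 2002].

The definition of $u_G$ gives

$$\sum_A u_G(A)=0,\qquad \sum_{A\ni i}u_G(A)=0\quad\text{for all } i\in N. \tag{1}$$

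If $P$ has density $f$ and marginal densities $f_A$, then

$$P\in\mathcal M(G)\iff \prod_A f_A^{\,u_G(A)}=1\quad P\text{-almost everywhere}. \tag{2}$$

Indeed, the right side says that $f$ equals the product of the conditional densities almost everywhere on $\{f>0\}$. That product has integral at most 1, so it vanishes almost everywhere else. Such product formulas are discussed in [Studený 2005].

The set $\mathcal G(G)$ is closed in the cone of positive definite matrices. Regression coefficients and residual variances parametrize it homeomorphically, so it is a connected manifold of dimension $n+a(G)$.

## Earlier work

The imset criterion has been recast in terms of zero-one vectors [Hemmecke et al. 2012]. It has been extended to undirected and chain graphs [Kashimura Takemura 2011] and to maximal ancestral graphs [Hu Evans 2022]. One implication holds for cyclic linear models [Johnson Semnani 2025]. All these results keep the variables fixed.

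The closest work in which variables change is the following.

- [Draisma Zwiernik 2017] determine the linear maps preserving one Gaussian network model, and use imsets to compute them. This corresponds to the linear case of (a)⇔(d) in Theorem 1 with $K=L$.
- [Duarte et al. 2021] show that a discrete model with a rational maximum likelihood estimator has a unique minimal Horn pair. The idea of factoring the maximized likelihood, used in Theorems 1 and 3, comes from there, and Theorem 3 is a short step from their result. For the Gaussian counterpart see [Améndola et al. 2024].
- Under unknown nonlinear mixing, [Zhang et al. 2024] recover the moral graph, assuming sparsity and sufficiently varied distributions. Arrows have been recovered under further assumptions, such as perfect interventions [von Kügelgen et al. 2023] or special forms of noise [Ng et al. 2025].

Theorem 1 recovers the whole equivalence class, with no restriction on the conditional distributions of the competing network. For nonlinear maps it uses infinitely many distributions, so it does not contain the results of the last item. I know of no earlier counterpart of Theorem 2, even for linear maps.

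## Changing the variables

Let $\varphi:\mathbb R^N\to\mathbb R^{N'}$ be a Borel map. A random vector in $\mathbb R^N$ is denoted by $\xi$, and $\eta=\varphi(\xi)$. The image of a distribution $P$ is $\varphi P$.

The first observation is known [Lauritzen 2024].

**Observation 1** CI statements are preserved under limits in total variation.

*Proof.* For a measurable $g$ with values in $[0,1]$, let $e_C(P)$ be the infimum of $\mathsf E_P\,(g(\xi_A)-h(\xi_C))^2$ over measurable $h$ with values in $[0,1]$. The statement $A\perp\!\!\!\perp B\,|\,C$ holds iff $e_C(P)=e_{B\cup C}(P)$ for every such $g$. Both sides are Lipschitz in total variation. □

**Observation 2** Suppose $\varphi P$ is Markov with respect to $L$ for all $P\in\mathcal M(K)$ in a total variation neighbourhood of some $P_0\in\mathcal M(K)$. Then this holds for all $P\in\mathcal M(K)$.

*Proof.* Take $P_1\in\mathcal M(K)$. Let $p_i$ and $q_i$ be the conditional densities in the factorizations of $P_0$ and $P_1$. Let $P_t\in\mathcal M(K)$ have density $\prod_i((1-t)p_i+tq_i)$. Then $P_t\to P_0$ in total variation as $t\to0$.

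Fix a small $t_0>0$. For $t\in[0,1]$ the derivative $f_t=dP_t/dP_{t_0}$ exists and is a polynomial in $t$ with integrable coefficients.

A statement $\langle A,B|C\rangle\in\mathcal I(L)$ holds for $\eta$ under $P_{t_0}$. Hence it holds under $P_t$ iff

$$\mathsf E[f_t\,|\,\eta_{A\cup B\cup C}]\;\mathsf E[f_t\,|\,\eta_C]=\mathsf E[f_t\,|\,\eta_{A\cup C}]\;\mathsf E[f_t\,|\,\eta_{B\cup C}]$$

almost surely, with expectations under $P_{t_0}$. This polynomial identity holds for all small $t$, and therefore for $t=1$. □

Call a set $\mathcal S$ of positive definite $N\times N$ matrices *scalable* if $D\Sigma D\in\mathcal S$ for every $\Sigma\in\mathcal S$ and every positive diagonal $D$. Any set defined by Gaussian CI statements is scalable, in particular $\mathcal G(K)$.

**Observation 3** Let $\mathcal S$ be scalable, and let $\varphi$ be $C^1$ near $x$, with Jacobian matrix $J$ of rank $|N'|$ at $x$. Suppose $\eta$ is Markov with respect to $L$ whenever $\xi\sim\mathcal N(x,\Sigma)$ with $\Sigma\in\mathcal S$. Then $J\Sigma J^\top\in\mathcal G(L)$ for all $\Sigma\in\mathcal S$.

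*Proof.* Append coordinate functions to $\varphi$ to obtain a map $\Phi$ which is a diffeomorphism on a neighbourhood $O$ of $x$. Let $\zeta\sim\mathcal N(0,\Sigma)$ have density $g$, and put

$$V_\varepsilon=\frac{\Phi(x+\varepsilon\zeta)-\Phi(x)}{\varepsilon}.$$

The event $x+\varepsilon\zeta\in O$ has probability tending to 1. Its contribution to the law of $V_\varepsilon$ has density

$$v\mapsto g\!\left(\frac{\Phi^{-1}(\Phi(x)+\varepsilon v)-x}{\varepsilon}\right)\left|\det (\Phi^{-1})'(\Phi(x)+\varepsilon v)\right|$$

on the set where $\Phi(x)+\varepsilon v\in\Phi(O)$. This converges pointwise to the density of $\Phi'(x)\zeta$. Scheffé's lemma gives convergence in total variation.

The $N'$-part of $V_\varepsilon$ is Markov with respect to $L$, because $\varepsilon^2\Sigma\in\mathcal S$. By Observation 1, so is $J\zeta$. □

## Equivalence of DAGs I

**Theorem 1** For a $C^1$ diffeomorphism $\varphi:\mathbb R^N\to\mathbb R^{N'}$ the following conditions are equivalent.

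- **(a)** $\varphi$ maps $\mathcal M(K)$ onto $\mathcal M(L)$.
- **(b)** $a(L)\le a(K)$, and $\varphi$ maps some non-empty subset of $\mathcal M(K)$, relatively open in total variation, into $\mathcal M(L)$.
- **(c)** $a(L)\le a(K)$, and $\varphi$ maps the Gaussian members of $\mathcal M(K)$ into $\mathcal M(L)$.
- **(d)** There is a bijection $\sigma:N'\to N$ with $u_K=u_{\sigma L}$ such that, for every $B$ in the support of $u_L$, the subvector $\varphi(x)_B$ depends only on $x_{\sigma(B)}$.

If $\varphi$ is the identity, then (d) forces $\sigma(B)=B$ on the support and reduces to $u_K=u_L$.

Condition (c) has a consequence for learning. Suppose the variables of $K$ are observed through an unknown diffeomorphism. Search over all $C^1$ coordinate systems for a DAG with the fewest arrows that fits all the Gaussian members of $\mathcal M(K)$. Every solution is equivalent to $K$ after a renaming, and (d) describes exactly the remaining freedom in the variables.

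For example, $a\to c\leftarrow b$ has the imset $\delta_{\{a,b\}}+\delta_\emptyset-\delta_{\{a\}}-\delta_{\{b\}}$. Hence the collider is recovered, and both causes are recovered up to exchange and separate reparametrization. The moral graph is complete and gives none of this information.

## Equivalence of DAGs II

*Proof of Theorem 1.* Let $J(x)$ be the Jacobian matrix of $\varphi$. If $\varphi$ maps the Gaussian members of $\mathcal M(K)$ into $\mathcal M(L)$, Observation 3 gives

$$J(x)\,\mathcal G(K)\,J(x)^\top\subseteq\mathcal G(L)\quad\text{for every }x. \tag{3}$$

Comparing dimensions then gives $a(K)\le a(L)$. This argument applied to $\varphi^{-1}$ proves (a)⇒(b). Observation 2 proves (b)⇒(c).

**(c)⇒(d).** Fix $x$ and write $J=J(x)$. The two manifolds in (3) have equal dimension. The left one is open in $\mathcal G(L)$ by invariance of domain, and it is also closed. Since $\mathcal G(L)$ is connected, (3) is an equality.

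For a positive definite $S$, fitting each regression separately gives

$$\min_{\Sigma\in\mathcal G(G)}\left\{\log\frac{\det\Sigma}{\det S}+\operatorname{tr}(\Sigma^{-1}S)-n\right\}=-\sum_A u_G(A)\log\det S_A,$$

where $S_A$ is a principal submatrix and $\det S_\emptyset=1$. The expression in braces is unchanged when $\Sigma,S$ are replaced by $J\Sigma J^\top,JSJ^\top$. Therefore

$$\prod_{A\subseteq N}(\det S_A)^{u_K(A)}=\prod_{B\subseteq N'}\big(\det(JSJ^\top)_B\big)^{u_L(B)}. \tag{4}$$

This is an identity of rational functions of a symmetric matrix $S$.

For a non-zero subspace $U\subseteq\mathbb R^N$, let $\Delta_U(S)$ be the Gram determinant of a basis of $U$ under $S$. It is defined up to a constant factor. It is irreducible, being a generic symmetric determinant after a linear change of variables. It also determines $U$: for a unit vector $v$, one has $\Delta_U(I-vv^\top)=0$ iff $v\in U$.

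The factors on the left of (4) belong to the coordinate subspaces $\mathbb R^A$. Those on the right belong to the spans of sets of rows of $J$. Unique factorization gives a bijection $\tau$ from the non-empty sets in the support of $u_L$ to those in the support of $u_K$, with

$$u_K(\tau B)=u_L(B),\qquad \operatorname{span}\{\text{rows of }J\text{ indexed by }B\}=\mathbb R^{\tau B}. \tag{5}$$

The values at $\emptyset$ agree by (1).

There are finitely many possible $\tau$. Each is valid on a closed set of points $x$, and these sets partition $\mathbb R^N$. By connectedness one $\tau$ is valid everywhere. Thus $\partial\varphi_j/\partial x_i\equiv0$ for $j\in B$ and $i\notin\tau B$.

Intersecting the subspaces in (5) shows that $|B_1\cap\dots\cap B_k|=|\tau B_1\cap\dots\cap\tau B_k|$. By inclusion and exclusion, corresponding cells of the two Venn diagrams have equal sizes. Any bijection $\sigma$ matching these cells has $\sigma(B)=\tau B$ and satisfies (d).

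**(d)⇒(a).** Rename the nodes so that $\sigma$ is the identity, and write $u=u_K=u_L$. For non-empty $B$ in the support, $\varphi$ induces a map $\varphi_B:\mathbb R^B\to\mathbb R^B$. It is surjective, and it is a local diffeomorphism because $J$ is invertible and block triangular.

It is also injective. Indeed, $\varphi_B^{-1}(y_B)\times\mathbb R^{N\setminus B}$ is the preimage of a connected set under the homeomorphism $\varphi$. So the discrete set $\varphi_B^{-1}(y_B)$ is one point.

Consequently the marginal densities $f_B$ of $\xi$ and $g_B$ of $\eta$ satisfy

$$f_B(x_B)=g_B(\varphi(x)_B)\,|\det J(x)_B|.$$

Write $i\preceq j$ if every set in the support which contains $j$ also contains $i$. This is a preorder, and $J_{ji}\ne0$ implies $i\preceq j$. Hence $J$ is block triangular with respect to the classes $\alpha$ of the preorder. Every $B$ in the support is a union of classes, so (1) gives

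$$\prod_B|\det J_B|^{u(B)}=\prod_\alpha|\det J_\alpha|^{\sum_{B\supseteq\alpha}u(B)}=1.$$

Thus the product formula (2) holds for $\xi$ iff it holds for $\eta$. □

## Inclusion of DAGs I

For a strict inclusion there is no identity (4), and the map need not respect the support of either imset. A selection of variables can nevertheless be found.

**Theorem 2** Let $\mathcal S$ be scalable. Let $\varphi:\mathbb R^N\to\mathbb R^{N'}$ be a Borel map which is $C^1$ near a point $x$ and has Jacobian rank $|N'|$ there. Suppose $\varphi(\xi)$ is Markov with respect to $L$ whenever $\xi\sim\mathcal N(x,\Sigma)$ with $\Sigma\in\mathcal S$.

Then there is one injection $\sigma:N'\to N$ such that $(\xi_{\sigma(j)})_{j\in N'}$ is Markov with respect to $L$ for all these distributions.

For $\mathcal S=\mathcal G(K)$, fact (F2) shows that $\sigma$ carries $\mathcal I(L)$ into $\mathcal I(K)$. Together with (F3), this gives the following criterion. Its converse part is witnessed by a permutation of coordinates.

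**Corollary** Let $|N|=|N'|$. Some $C^1$ diffeomorphism maps $\mathcal M(K)$ into $\mathcal M(L)$ iff $u_K-u_{\sigma L}$ is combinatorial for some bijection $\sigma$.

Theorem 2 also applies when $\mathcal S$ is the Gaussian CI model of an undirected, chain, ancestral or cyclic graph.

Some smoothness is needed. Let $K$ consist of an isolated node and a complete DAG on three nodes, and let $L$ consist of two disjoint arrows. Isomorphisms of Lebesgue measure spaces $\mathbb R\to\mathbb R^2$ and $\mathbb R^3\to\mathbb R^2$ carry $\mathcal M(K)$ onto $\mathcal M(L)$, although $a(L)<a(K)$.

Ordinary elimination in $J$ can give a wrong $\sigma$. Take the same $K$, with isolated node 1, and put

$$\eta_a=\xi_1+\xi_3+\xi_4,\qquad \eta_c=\xi_3+\xi_4,\qquad \eta_b=\xi_2.$$

This vector is Markov with respect to $a\to c\to b$. The choice $(a,c,b)\mapsto(3,1,2)$ makes all leading minors non-zero, but $\langle 3,2|1\rangle\notin\mathcal I(K)$. The next two sections show how to choose correctly.

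## Inclusion of DAGs II

Let $U$ be a subspace of $\mathbb R^N$. Bases, components and pivoting are used below as in matroid theory [Oxley 2011].

- $T\subseteq N$ is a *base* of $U$ if restriction to the coordinates in $T$ is a bijection $U\to\mathbb R^T$.
- For $k\in T$, the vector $v_k\in U$ is the one whose restriction is the $k$-th unit vector.
- $\Gamma_T$ is the graph on $N$ joining $k\in T$ to $t\notin T$ when $v_k(t)\ne0$.
- For a linear functional $\psi$ on $U$, put $Q(\psi,T)=\{k\in T:\psi(v_k)\ne0\}$.

The coordinate projection onto a set $E\subseteq N$ maps $U$ into itself iff every $v_k$ is supported inside $E$ or outside $E$. Equivalently, $E$ is a union of connected components of $\Gamma_T$. These components therefore do not depend on $T$, and they are called the *components of $U$*.

Say that $\psi$ *sees* a component $E$ if it is non-zero on some vector of $U$ supported in $E$. This happens iff $E$ meets $Q(\psi,T)$.

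A positive definite $\Sigma$ defines an inner product on $U$, and hence a dual inner product $(\psi,\chi)_\Sigma$ on functionals. If a basis $z_1,\dots,z_r$ of $U$ has Gram matrix $R$, then

$$(\psi,\chi)_\Sigma=\sum_{k,l}\psi(z_k)\,(R^{-1})_{kl}\,\chi(z_l).$$

**Observation 4** Let $\mathcal S$ be scalable, and suppose $(\psi,\chi)_\Sigma=0$ for all $\Sigma\in\mathcal S$. Let $T$ be a base, let $s\in Q(\chi,T)$, and let $i\in T$ lie in a component seen by $\psi$. Then

$$\big((\Sigma_T)^{-1}\big)_{is}=0\quad\text{for all }\Sigma\in\mathcal S.$$

*Proof.* Use induction on the distance in $\Gamma_T$ from $Q(\psi,T)$ to $i$, for all bases simultaneously.

*Distance zero.* Let $D$ have diagonal entries $d_k>0$ on $T$ and $\varepsilon$ elsewhere. Under $D\Sigma D$, the Gram matrix of the vectors $v_k$ tends to $D_T\Sigma_TD_T$ as $\varepsilon\to0$. Hence

$$\sum_{k,l\in T}\frac{\psi(v_k)\,\chi(v_l)\,\big((\Sigma_T)^{-1}\big)_{kl}}{d_kd_l}=0\quad\text{for all positive }d.$$

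The coefficient of $d_k^{-2}$ shows that $Q(\psi,T)$ and $Q(\chi,T)$ are disjoint. For $i\in Q(\psi,T)$, the coefficient of $(d_id_s)^{-1}$ is then $\psi(v_i)\chi(v_s)((\Sigma_T)^{-1})_{is}$. This proves the claim.

*Positive distance.* Take a shortest path $k,t,k',\dots,i$ from $Q(\psi,T)$ to $i$, where possibly $k'=i$. The set $T'=(T\setminus\{k\})\cup\{t\}$ is a base, with vectors

$$v'_t=\frac{v_k}{v_k(t)},\qquad v'_l=v_l-v_l(t)\,v'_t\quad\text{for }l\in T\setminus\{k\}.$$

Disjointness gives $\chi(v_k)=0$, so $Q(\chi,T')=Q(\chi,T)$. Since $\psi(v_k)\ne0$ and $\psi(v_{k'})=0$, both $t$ and $k'$ belong to $Q(\psi,T')$.

A shortest path has no chords. Thus $v_k$ vanishes at the later nodes of the path outside $T$, and $v_l(t)=0$ for its nodes $l\in T$ after $k'$. So the part $k',\dots,i$ is still a path in $\Gamma_{T'}$. Induction gives $((\Sigma_{T'})^{-1})_{is}=0$.

By the case of distance zero, column $s$ of $(\Sigma_T)^{-1}$ vanishes at $k$, and column $s$ of $(\Sigma_{T'})^{-1}$ vanishes at $t$. On $T\setminus\{k\}$, both columns therefore equal column $s$ of $(\Sigma_{T\setminus\{k\}})^{-1}$. In particular, their entries at $i$ agree. □

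## Inclusion of DAGs III

Let $y_1,\dots,y_n$ be a basis of $\mathbb R^N$ with dual basis $\lambda_1,\dots,\lambda_n$, and put $U_b=\operatorname{span}(y_1,\dots,y_b)$.

**Observation 5** There is a bijection $\sigma:\{1,\dots,n\}\to N$ such that, for all $j\le b\le n$:

1. $T_b=\{\sigma(1),\dots,\sigma(b)\}$ is a base of $U_b$;
2. $\sigma(j)$ lies in a component of $U_b$ seen by $\lambda_j$.

*Proof.* For $j\le b$, let $E_{jb}$ be the union of the components of $U_b$ seen by $\lambda_j$. Let $\pi_{jb}$ be the coordinate projection onto $E_{jb}$. It maps $U_b$ into itself, and $\lambda_j\circ\pi_{jb}=\lambda_j$ on $U_b$. Define

$$w_j=\lambda_j\circ\pi_{jn}\circ\dots\circ\pi_{j,j+1}\circ\pi_{jj}.$$

Since $U_j\subseteq U_{j+1}\subseteq\cdots$, applying the projections in turn shows that $w_j=\lambda_j$ on $U_j$. Thus $w_j(y_j)=1$ and $w_j(y_k)=0$ for $k<j$. The matrix $W$ with rows $w_1,\dots,w_n$, written in the standard coordinates, is therefore invertible. Moreover, $W_{ji}\ne0$ implies $i\in\bigcap_{b\ge j}E_{jb}$.

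Expand $\det W$ along the first row. Some column $\sigma(1)$ has both a non-zero entry and a non-zero complementary minor. Repeat the choice inside that minor. This gives a bijection $\sigma$ with all $W_{j\sigma(j)}\ne0$, which proves the second claim.

It also makes the submatrix with rows $b+1,\dots,n$ and columns $N\setminus T_b$ invertible. A vector of $U_b$ is annihilated by these rows, so it is zero if it vanishes on $T_b$. This proves the first claim. □

*Proof of Theorem 2.* Observation 3 gives $J\Sigma J^\top\in\mathcal G(L)$ for all $\Sigma\in\mathcal S$. Number the nodes of $L$ compatibly with the arrows, and let $y_j$ be row $j$ of $J$. Complete the rows to a basis of $\mathbb R^N$ and take $\sigma$ from Observation 5.

Let $b$ be a node of $L$, and let $j<b$ be a non-parent of $b$. The $(j,b)$ entry of the inverse Gram matrix of $y_1,\dots,y_b$ vanishes, by the Markov property. In other words, $(\lambda_j,\lambda_b)_\Sigma=0$ on $U_b$ for all $\Sigma\in\mathcal S$.

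Next, $\sigma(b)\in Q(\lambda_b,T_b)$. Otherwise the non-zero vector $v_{\sigma(b)}$ would lie in $U_{b-1}$ and vanish on its base $T_{b-1}$.

Observation 4 now applies with $\psi=\lambda_j$, $\chi=\lambda_b$, $i=\sigma(j)$ and $s=\sigma(b)$. It gives

$$\big((\Sigma_{T_b})^{-1}\big)_{\sigma(j)\sigma(b)}=0.$$

So the regression of $\xi_{\sigma(b)}$ on $\xi_{\sigma(1)},\dots,\xi_{\sigma(b-1)}$ involves only the variables in $\sigma(pa_L(b))$. By (F1), the restriction of $\sigma$ to $N'$ is the required injection. □

## Finitely many distributions

Any two Gaussian distributions can be given independent coordinates by a single linear map. So the preceding theorems need a sufficiently rich family. For linear maps a finite family suffices.

**Observation 6** Let $r=n^2+1$. For Lebesgue-almost every choice of the parameters of $\Sigma_1,\dots,\Sigma_r\in\mathcal G(K)$, the following holds for every DAG $L$ and every $N'\times N$ matrix $J$ of rank $|N'|$:

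$$J\Sigma_eJ^\top\in\mathcal G(L)\ \text{ for }e=1,\dots,r\quad\Longrightarrow\quad J\,\mathcal G(K)\,J^\top\subseteq\mathcal G(L).$$

*Proof.* Put $d=n+a(K)$ and fix $L$. The condition $J\Sigma J^\top\in\mathcal G(L)$ is a system of polynomial equations in $J$ and the $d$ parameters of $\Sigma$. If the inclusion fails for $J$, the $r$-tuples satisfying the premise form a set of dimension at most $r(d-1)$.

The union of these sets over such $J$ is semialgebraic, of dimension at most $n^2+r(d-1)<rd$. It is therefore a null set. Up to renaming, there are finitely many graphs $L$ with at most $n$ nodes. □

## Finite sample spaces

Now let every variable have finitely many states, at least two. The model of a DAG consists of its strictly positive Markov distributions. Call two nodes *twins* if no set in the support of the standard imset contains exactly one of them. The imset is then a function of sets of twin classes.

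**Theorem 3** Some bijection of the joint sample spaces carries the model of $K$ onto that of $L$ iff some bijection of their twin classes preserves the numbers of joint states and carries $u_L$ to $u_K$.

In particular, if all variables of both networks have the same number of states, the condition is that $u_K=u_{\sigma L}$ for some bijection $\sigma$.

*Proof.* Given a correspondence of twin classes, choose bijections between their joint state sets. The resulting map preserves the discrete form of (2), and hence the model.

Conversely, identify the two sample spaces by the given bijection. For a positive $P$, the unique maximizer of $\sum_xP(x)\log P'(x)$ over $P'$ in the model of $G$ is

$$P'(x)=\prod_iP(x_i\,|\,x_{pa(i)})=P(x)\prod_AP(x_A)^{-u_G(A)}.$$

Fix a point, with coordinates $x$ in the first network and $y$ in the second. Equality of the models gives

$$\prod_AP(\xi_A=x_A)^{u_K(A)}=\prod_BP(\eta_B=y_B)^{u_L(B)}.$$

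Both sides are homogeneous of degree zero by (1). So this is an identity of rational functions of the point masses. On each side the factors are distinct linear forms with zero-one coefficients. Unique factorization gives a value-preserving bijection $\tau$ of the supports such that the events $\{\eta_B=y_B\}$ and $\{\xi_{\tau B}=x_{\tau B}\}$ coincide.

Give each node the logarithm of its number of states as weight. Then $N$ and $N'$ have equal weights. Counting the points in intersections of the above events shows that $B_1\cup\dots\cup B_k$ and $\tau B_1\cup\dots\cup\tau B_k$ have equal weights too. By inclusion and exclusion, so do corresponding cells of the two Venn diagrams. The cells of positive weight are exactly the twin classes. □

## Conclusions

The standard imset does not depend on a prior choice of variables, in the following sense.

- For real variables, it classifies Bayesian network models up to $C^1$ diffeomorphisms, and its support describes all diffeomorphisms between two models.
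- A diffeomorphism of one model into another exists iff a renaming makes the difference of the imsets combinatorial.
- For finite sample spaces, the imset and the state counts of the twin classes classify the positive models up to arbitrary bijections.

Two questions are not settled here:

- whether the inclusion criterion has an analogue for bijections of finite sample spaces;
- which conditions on a nonlinear map allow finitely many distributions to suffice.

## Literature

- C. Améndola, L. Gustafsson, K. Kohn, O. Marigliano, A. Seigal: Differential equations for Gaussian statistical models with rational maximum likelihood estimator, *SIAM Journal on Applied Algebra and Geometry* 8 (2024).
- D.M. Chickering: Optimal structure identification with greedy search, *Journal of Machine Learning Research* 3 (2002).
- J. Draisma, P. Zwiernik: Automorphism groups of Gaussian Bayesian networks, *Bernoulli* 23 (2017).
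- E. Duarte, O. Marigliano, B. Sturmfels: Discrete statistical models with rational maximum likelihood estimator, *Bernoulli* 27 (2021).
- R. Hemmecke, S. Lindner, M. Studený: Characteristic imsets for learning Bayesian network structure, *International Journal of Approximate Reasoning* 53 (2012).
- Z. Hu, R.J. Evans: Towards standard imsets for maximal ancestral graphs, arXiv:2208.10436 (2022).
- J. Johnson, P. Semnani: Characteristic imsets for cyclic linear causal models and the Chickering ideal, arXiv:2506.13407 (2025).
- T. Kashimura, A. Takemura: Standard imsets for undirected and chain graphical models, arXiv:1102.2927 (2011).
- J. von Kügelgen et al.: Nonparametric identifiability of causal representations from unknown interventions, *NeurIPS* 2023.
- S.L. Lauritzen: Total variation convergence preserves conditional independence, *Statistics and Probability Letters* (2024).
- S.L. Lauritzen, A.P. Dawid, B.N. Larsen, H.-G. Leimer: Independence properties of directed Markov fields, *Networks* 20 (1990).
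- I. Ng, S. Xie, X. Dong, P. Spirtes, K. Zhang: Causal representation learning from general environments under nonparametric mixing, *AISTATS* 2025.
- J. Oxley: Matroid Theory, second edition, Oxford University Press 2011.
- P. Spirtes, C. Glymour, R. Scheines: Causation, Prediction, and Search, second edition, MIT Press 2000.
- M. Studený: An algebraic approach to learning Bayesian networks, Seventh Valencia International Meeting on Bayesian Statistics, 2002.
- M. Studený: Probabilistic Conditional Independence Structures, Springer 2005.
- K. Zhang, S. Xie, I. Ng, Y. Zheng: Causal representation learning from multiple distributions: a general setting, *ICML* 2024.
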